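# How Many Moments Does Root-n Nonparametric Significance Testing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of heavy-tailed covariates in testing $\mathbb E[Y|X,Z]=\mathbb E[Y|X]$ with $X\in\mathbb R^q$. Departures from the null are measured by the supremum of the unweighted integrated conditional moment, and size and power are required uniformly. The regression on $X$ is Hölder of order $s$, and the conditional variance is bounded. The covariate has $\nu$ moments and a smooth density whose derivatives are controlled, up to logarithms, by the density itself. We find the minimax exponent for all $s$, $\nu$ and $q$. For $s>q/2$, the parametric rate is attainable when $\nu>q(6s+3q)/(7s+3q)$ and unattainable when the inequality is reversed. The threshold falls to $q/2$ if the density is known, and rises to $q$ if the moment function must be estimated. When $s>q/2$ and $\nu>q$, a bandwidth-free projection attains the parametric rate even if $X$ has no density. The results also hold for conditional independence when the conditional distribution function of $Y$ is Hölder in $X$.

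## 1 Introduction

Whether covariates $Z$ help to predict $Y$ once $X$ is accounted for is a basic question of regression analysis. It cannot be tested with uniform validity unless the model is restricted (Shah and Peters, 2020), and the usual restriction is smoothness of $m(x)=\mathbb E[Y|X=x]$.

Two families of tests have been built on this restriction. Fan and Li (1996) and Lavergne and Vuong (2000) use quadratic forms in locally smoothed residuals. Delgado and González Manteiga (2001) follow the integrated conditional moment (ICM) principle of Bierens (1982), cumulate the residuals, and detect local alternatives at the rate $n^{-1/2}$.

Both families avoid dividing by an estimate of the density $f$ of $X$ by multiplying each residual by that estimate. Song and Yuan (2026) point out that the random denominator returns in the bootstrap, where it has been handled by bounding $f$ away from zero. They propose a projection intended to admit covariates such as the normal and Student's $t$. Their work raises a question about the problem itself: does the random denominator have a cost that no procedure can avoid, and how heavy may the tails be before the parametric rate is lost?

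Density weighting does not answer this question, because it changes the target. Suppose that $X$ is normal and that an effect of constant size is confined to a tail $\{|X|>r\}$ of probability $\pi$. The unweighted moments are then of order $\pi$, while the weighted ones are at most $\pi^{2-o(1)}$. A departure of size almost $n^{-1/4}$ can therefore move the weighted moments by $o(n^{-1/2})$.

We answer the question for uniform detection in the unweighted distance. Suppose that $m$ is Hölder of order $s>q/2$, that $\mathbb E|X|^\nu$ and the conditional variance are bounded, and that $f$ is smooth in the sense of Assumption 3.3. The rate $n^{-1/2}$ is attainable above the following thresholds and unattainable below them.

| Task | Density of $X$ | Threshold for $\nu$ |
|---|---|---|
| Testing, or estimating the moment function | known | $q/2$ |
| Testing | unknown | $q\,\dfrac{6s+3q}{7s+3q}$ |
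| Estimating the moment function | unknown | $q$ |

Not knowing the denominator thus has an unavoidable price, even for infinitely differentiable densities. Between the last two thresholds, departures of order $n^{-1/2}$ can be detected although the moment function cannot be estimated at that rate. Our test combines the two classical families, with a linear statistic where the data are dense and a quadratic one where they are sparse. We also obtain the minimax exponents below the thresholds, for every $s>0$.

The closest minimax theory concerns bounded covariates. Robins et al. (2008, 2009) identified the condition $s\ge q/2$ and the exponent $2s/(2s+q)$ for functionals such as the expected conditional covariance. Liu et al. (2017) showed that no smoothness of $f$ is needed in the root-$n$ regime when $f$ is bounded above and below. Neykov et al. (2021) and Lundborg et al. (2024) obtain testing rates in stronger distances. Aronow and Lopatto (2026) and Dobriban et al. (2026) study the effect of a rough design density on variance estimation. On unbounded supports, Berrett et al. (2019) estimate entropy efficiently with more than $q$ moments, and our density class is modelled on theirs.

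Several of our tools are borrowed. Expanding an inverse in independent factors comes from the theory of higher-order influence functions (Robins et al., 2008; Liu et al., 2017). Moment matching for Poisson mixtures follows Wu and Yang (2016). For discrete covariates, Canonne et al. (2018) use statistics of four observations and let heavy cells mask light ones, which produces an exponent $6/7$. Our ratio $(6s+3q)/(7s+3q)$ tends to $6/7$ as $s\to\infty$ and exceeds it for every finite $s$. The excess arises because null regressions that oscillate at many scales inside heavy cells can imitate dependence inside light cells. To our knowledge, this mechanism and the separation of the three thresholds are new.

Section 2 describes the test and Section 3 states the main results. Section 4 treats covariates without a density, Section 5 treats conditional independence, and Section 6 concludes. The proofs are in the appendices.

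## 2 Testing procedure

We observe i.i.d. copies of $(Y,W)$, where $W=(X,Z)\in\mathbb R^{q+p}$ and $Y=m(X)+\epsilon$ with $\mathbb E[\epsilon|X]=0$. The null hypothesis is
$$H_0:\ \mathbb E[\epsilon|W]=0\quad a.s.$$
Write $1_w(W)=1(W\le w)$, let $|\cdot|$ be the maximum norm on $\mathbb R^q$, and put
$$c_w(x)=\mathbb E[\epsilon1_w(W)|X=x],\qquad R(w)=\mathbb E[c_w(X)],\qquad \Delta=\sup_w|R(w)|.$$
Then $H_0$ holds if and only if $\Delta=0$. The infeasible process $n^{-1}\sum_i\epsilon_i1_w(W_i)$ estimates $R$ at the rate $n^{-1/2}$ whatever the tails of $X$ (Lemma C.1). Any loss of rate is therefore due to not knowing $m$.

The following exponents are used throughout:
$$\gamma(\kappa)=\min\Big\{\frac{2s}{2s+q},\frac{\nu}{\nu+\kappa q}\Big\},\qquad \theta=\frac{s+q}{2s+q},\qquad \kappa_*=\frac3{4-\theta}=\frac{6s+3q}{7s+3q}.$$

**Tuning.** Fix $\kappa\in[1/2,1]$, a small $\delta>0$, and an integer $D>\max(s,3/\delta)$. If $\nu>2q$, we run the procedure with $\nu=2q$. Let $K$ be a Lipschitz kernel supported in $[-1,1]^q$, with integral one and vanishing moments of orders $1,\dots,D$. Put $K_t=t^{-q}K(\cdot/t)$.

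We use independent subsamples $\mathcal D_0,\dots,\mathcal D_D,\mathcal I,\mathcal J,\mathcal I',\mathcal J'$, each of Poisson size with mean $n$. They can be drawn from $2(D+5)n$ observations with probability tending to one, so this convention affects only constants.

Let $h$ be the largest power of two not exceeding $n^{-\delta}$, and let $B=n^{1/(\nu+\kappa q)}$. Define the shells $A_0=[-1,1)^q$ and $A_k=2^kA_0\setminus2^{k-1}A_0$ for $1<2^k\le B$, and call their union $A$. Put
$$N_k=n2^{-k\nu},\qquad a_k=h\,(2^{kq/2}/N_k)^{2/(2s+q)},\qquad b_k=hN_k^{-1/(4s+2q)}.$$
Both bandwidths are at most $h$. For $i\in\mathcal I$, the density-weighted residual at bandwidth $t$ is
$$\hat r_i(t)=\frac1n\sum_{j\in\mathcal J}K_t(X_i-X_j)(Y_i-Y_j).$$

**The dense region.** Let $\hat f_l(x)=n^{-1}\sum_{j\in\mathcal D_l}K_h(x-X_j)$, $\tau=n^{\delta-1}h^{-q}$, and $G=\{x\in A:\hat f_0(x)\ge2\tau\}$. On $G$ we undo the density weighting with a nearly unbiased estimate of $1/f$:
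$$\hat\omega=\frac{1_G}{\hat f_0}\sum_{k=0}^D\prod_{l=1}^k\Big(1-\frac{\hat f_l}{\hat f_0}\Big),\qquad \hat R_n(w)=\frac1n\sum_k\sum_{i\in\mathcal I}1(X_i\in A_k)\,\hat\omega(X_i)\,\hat r_i(a_k)\,1_w(W_i).$$
If $f$ is known, we take instead $G=A$ and $\hat\omega=1_A/(f+n^{-3})$.

**The sparse region.** Tile $A$ by dyadic cubes $Q$ with side $h$ and centre $x_Q$. Let $\phi_Q(x)$ be the vector of monomials of degree at most $D$ in $(x-x_Q)/h$. For $Q\subset A_k$, put
$$U_Q(w)=nh^q\sum_{i\in\mathcal I}1(X_i\in Q\setminus G)\,\phi_Q(X_i)\,\hat r_i(b_k)\,1_w(W_i).$$
Define $U'_Q$ in the same way from $\mathcal I'$ and $\mathcal J'$, and let $S_k(w)=\sum_{Q\subset A_k}U_Q(w)^\top U'_Q(w)$.

**The test.** Let $r_n=n^{-1/2}+n^{-\gamma(\kappa)+(q+1)\delta}$. With $\kappa=\kappa_*$ and a sufficiently large constant $C_0$, we reject $H_0$ if
$$\sup_w|\hat R_n(w)|>C_0r_n\qquad\text{or}\qquad \max_k\sup_w N_k^{-\theta}S_k(w)>n^{4\delta}.\tag{2.1}$$

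**Remark 2.1.** The value $\kappa_*$ has an informal explanation. Consider a sparse shell with $J$ cubes and $N$ observations. The bandwidth $b_k$ makes the bias and the standard deviation of $S_k$ both about $N^\theta$. An effect of constant size on evenly spread observations gives $S_k$ a mean of about $J(N/J)^4$. These quantities agree when $N=J^{\kappa_*}$.

## 3 Theoretical results

Fix $s,\nu>0$ and constants $L,L_1,L_2,\dots$.

**Assumption 3.1.** $\mathbb E[\epsilon^2|X]\le L$ a.s., and $\mathbb E|X|^\nu\le L$.

**Assumption 3.2.** Let $s_0=\lceil s\rceil-1$. The derivatives of $m$ of orders $1,\dots,s_0$ are bounded by $L$. Those of order $s_0$ are Hölder with exponent $s-s_0$ and constant $L$.

**Assumption 3.3.** $X$ has an infinitely differentiable density $f\le L$. Each partial derivative of order $j\ge1$ is bounded in absolute value by $L_jf(1+|\log f|)^{2j}$, interpreted as zero where $f=0$.

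Nothing is assumed about the law of $Z$ given $X$, or about the smoothness of $\mathbb E[\epsilon|W]$. Assumption 3.2 allows $m$ to be unbounded. Assumption 3.3 covers the normal and Student's $t$ densities, and it allows $f$ to vanish. Each upper bound below uses only finitely many derivatives of $f$. For the lower bounds, we take the constants large enough that the model contains the bump densities of Appendix A.

Fix $\alpha\in(0,1/2)$. Let $\rho_n^{T}$ be the infimum of those $\rho$ for which some test has size at most $\alpha$ over the null laws in the model, and power at least $1-\alpha$ at every law in the model with $\Delta\ge\rho$. Let $\rho_n^E$ be the infimum of those $\rho$ for which some estimator $\hat R$ satisfies $\mathbb P(\sup_w|\hat R(w)-R(w)|\le\rho)\ge1-\alpha$ throughout the model.

We say that a sequence $\rho_n$ has *index* $\kappa$ if, for every $\delta>0$, there are $c,C>0$ such that for all large $n$,
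$$c\big(n^{-1/2}+n^{-\gamma(\kappa)-\delta}\big)\le\rho_n\le C\big(n^{-1/2}+n^{-\gamma(\kappa)+\delta}\big).$$

**Theorem 3.1.** *Under Assumptions 3.1–3.3, $\rho_n^T$ has index $\kappa_*=(6s+3q)/(7s+3q)$. The test (2.1) attains the upper bound.*

The next theorem shows what changes when the task or the available information changes.

**Theorem 3.2.** *Under Assumptions 3.1–3.3:*

*(i) $\rho_n^E$ has index $1$.*

*(ii) If procedures may depend on $f$, then $\rho_n^T$ and $\rho_n^E$ both have index $1/2$.*

Since $\gamma(\kappa)>1/2$ exactly when $s>q/2$ and $\nu>\kappa q$, the thresholds in the introduction follow.

**Corollary 3.1.** *Suppose that Assumptions 3.1–3.3 hold with $s>q/2$. In each of the three problems, with its index $\kappa\in\{1/2,\kappa_*,1\}$, the minimax rate is of exact order $n^{-1/2}$ if $\nu>\kappa q$. It is slower by a power of $n$ if $\nu<\kappa q$.*

For example, with a scalar covariate and a Lipschitz regression, the thresholds are $1/2$, $9/10$ and $1$. In that case the test has root-$n$ power for Cauchy covariates without being given their density.

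**Remark 3.1.** These results concern uniform detection over a moment class. They do not restrict power against a single fixed direction of local alternatives. The constant $C_0$ depends on the constants of the model, and we do not claim that the size is asymptotically exact.

## 4 Covariates without a density

With more than $q$ moments, Assumption 3.3 can be dropped, and a projection can replace all kernel estimates. The construction uses leave-one-out residuals, as in Kline et al. (2020), and postpones observations with high leverage.

Let $d_s$ be the dimension of the space of polynomials of degree at most $s_0$ on $\mathbb R^q$. Work separately in each unit cube with integer corners, and order its points so that every dyadic subcube is an interval. Start with all $n$ observations active, and repeat the following round until none remain.

1. Cut the active observations of each unit cube into consecutive blocks of size $8d_s$. Discard any left over, setting $\hat\epsilon_i=0$.
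2. In each block, project $Y$ on the polynomials in $X$.
3. Give each observation with leverage $H_{ii}\le1/2$ the value $\hat\epsilon_i=(\text{residual})_i/(1-H_{ii})$, and retire it. The others stay active.

Put $\tilde R_n(w)=n^{-1}\sum_i\hat\epsilon_i1_w(W_i)$.

**Theorem 4.1.** *Consider the model defined by Assumptions 3.1 and 3.2 alone.*

*(i) For $n\ge2$,*
$$\mathbb E\sup_w|\tilde R_n(w)-R(w)|\le C\Big(n^{-1/2}+n^{-\min\{s/q,\ \nu/(\nu+q)\}}\log^2n\Big).$$

*(ii) If $s<q$, then for every $\delta>0$ we have $\rho_n^T\ge c\,n^{-\nu/(\nu+q)-\delta}$ for all large $n$.*

In this larger model the estimation threshold is therefore $q$ for every $s>q/2$, by part (i) and Theorem 3.2(i). For $q/2<s<q$ the testing threshold is also $q$. Some regularity of the covariate law is thus needed for the gap between testing and estimation found in Section 3.

## 5 Testing conditional independence

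To test $Y\perp Z\,|\,X$, put $\epsilon(y)=1_y(Y)-F_{Y|X}(y|X)$ and
$$R(y,w)=\mathbb E[\epsilon(y)1_w(W)],\qquad\Delta=\sup_{y,w}|R(y,w)|.$$
In every statistic, replace $Y$ by $1_y(Y)$ and take suprema over $(y,w)$.

**Theorem 5.1.** *Impose Assumption 3.2 on $F_{Y|X}(y|\cdot)$ for every $y$ in place of $m$, and drop the variance condition from Assumption 3.1. Then Theorems 3.1, 3.2 and 4.1 and Corollary 3.1 hold for conditional independence.*

## 6 Conclusion

For smooth densities and $s>q/2$, uniform root-$n$ significance testing has the moment threshold $q/2$ when the covariate density is known and $q(6s+3q)/(7s+3q)$ when it is not. Estimating the ICM function with an unknown density has the threshold $q$. We have not determined what happens exactly at the last two thresholds, the subpolynomial factors below them, or the testing threshold for arbitrary covariate laws when $s\ge q$.

## Appendix A. Some definitions

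Constants $c,C$ may depend on $\alpha$, $\delta$ and the parameters of the model, but not on $n$ or on the law. In the upper bounds, probability statements are uniform over the model. We write $\bar f=f+n^{-3}$. Since $B^q\le n^2$,
$$\int_A(\bar f-f)\le C/n,\qquad n\int_{A_k}\bar f\le CN_k,\qquad \mathbb P(X\notin A)\le CB^{-\nu}.\tag{A.1}$$
For each $x$, the map $w\mapsto c_w(x)$ is the distribution function of a signed measure of total variation at most $\sqrt L$. The symbol $\|\cdot\|$ denotes total variation for measures and the Euclidean norm for vectors. The norm $\|\cdot\|_{C^s}$ is the Hölder norm on $\mathbb R^q$, including the supremum of the function.

**Cells.** In the lower bounds, $Y$ and $Z$ take values in $\{\pm1\}$, and any further coordinates of $Z$ are zero. Put
$$\Psi=\mathbb E\,\mathrm{Cov}(Y,Z|X)=-2R(\infty,0),$$
so that $\Delta\ge|\Psi|/2$.

Let $\varphi(x)=c_\varphi\prod_j\exp\{-1/(1-x_j^2)\}$ be a probability density on $(-1,1)^q$. Let $\mu$ be the law under which $X\sim\varphi$ and $Y,Z$ are independent fair signs, independent of $X$. A *cell* is a finite measure $g$ on $(-1,1)^q\times\{\pm1\}^2$. We identify it with its $\mu$-density when it has one.

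Choose $J$ distinct nonzero centres in $3\mathbb Z^q$, each of norm at most $CJ^{1/q}$. Given cells $g_1,\dots,g_J$ and $\eta\in(0,1]$, form the intensity measure that equals $2n\mu$ on the cube at the origin and the translate of $\eta g_j$ on the cube at the $j$th centre. Let $P$ be its normalization. With probability tending to one, a Poisson process with this intensity contains $n$ i.i.d. draws from $P$. Lower bounds may therefore be proved for the Poisson process.

The law $P$ belongs to the model under three conditions.

* The $X$-marginal of each cell is proportional to $\varphi$. Derivatives of $\varphi$ of order $j$ are at most $C_j\varphi\log^{2j}(c_\varphi/\varphi)$, so $v\varphi$ satisfies the bounds of Assumption 3.3 uniformly in $v\in[0,1]$.
* $\eta\sum_j\|g_j\|\le c\,nJ^{-\nu/q}$. This gives Assumption 3.1.
* The regression of $Y$ on $X$ in each cell extends to a function of $C^s$ norm at most a small constant $c_0\le1/4$. Smooth cutoffs in the gaps between the cubes then give Assumption 3.2.

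A *null cell* is a cell of mass at most one under which $(Y,Z)$ has conditional probabilities $\frac14(1+ym(x))(1+z\pi(x))$, with $\|m\|_{C^s}\le c_0$ and $|\pi|\le1$. Let $\mathcal N$ be the set of null cells whose $X$-marginal is proportional to $\varphi$.

If the cells are i.i.d. from a prior $\Pi$, the data in different cubes are independent. On configurations of $k$ points, the law of the data in one cube is
$$\frac{\eta^k}{k!}\int e^{-\eta\|g\|}g^{\otimes k}\,d\Pi(g).\tag{A.2}$$
We use Le Cam's method: the two error probabilities of any test between two mixtures sum to at least one minus their total variation distance.

Finally, write $y_S=\prod_{i\in S}y_i$ and $z_T=\prod_{i\in T}z_i$. Let $T_{k,a,b}=\sum y_Sz_T$, where the sum is over *disjoint* sets $S,T\subset\{1,\dots,k\}$ of sizes $a$ and $b$.

## Appendix B. Proofs of theorems

**Proof of Theorem 3.1.** *Upper bound.* Replacing $\nu>2q$ by $2q$ costs nothing, because then $\nu/(\nu+\kappa q)\ge2/3$. By Lemma C.3, we can choose $C_0$ so that
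$$\sup_w\Big|\hat R_n(w)-\int_Gfc_w\Big|\le C_0r_n$$
with probability at least $1-\alpha/2$. Intersect this event with that of Lemma C.4.

On the intersection, the test accepts under $H_0$, since $c_w=0$. Under any law, acceptance together with (A.1) gives
$$\Delta\le2C_0r_n+Cn^{(q+1)\delta}B^{-\nu}+CB^{-\nu}\le Cr_n.$$
The test therefore rejects on this event whenever $\Delta>Cr_n$. Since $\delta$ is arbitrarily small, the upper bound follows.

*Lower bound.* By Lemma C.5, only the term $n^{-\nu/(\nu+\kappa_*q)}$ remains. Fix a small $\delta$ and an integer $M>\max(4,1/\delta)$. Put
$$J=\lceil n^{q/(\nu+\kappa_*q)}\rceil,\qquad\eta=J^{-\delta},\qquad\lambda=J^{\kappa_*-1-\delta},$$
so that $J\eta\lambda/n\asymp J^{-\nu/q-2\delta}$.

*Step 1: light dependent cells.* Let $(u,\xi)$ equal $(1,1)$, $(2,-1)$ and $(3,1)$ with probabilities $18/29$, $9/29$ and $2/29$. Then
$$\mathbb E[u\xi]=6/29,\qquad \mathbb E[u^2\xi]=\mathbb E[u^3\xi]=0.$$
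Let $\sigma$ be an independent fair sign, and let $\Gamma$ be the law of the cell $g=\lambda u\{1+c_0\sigma(y+\xi z)\}$. In this cell $\mathrm{Cov}(Y,Z|X)=-c_0^2\xi$. Expanding the product gives
$$\int g^{\otimes k}d\Gamma=\lambda^k\sum_{a+b\le k,\ a+b\text{ even}}c_0^{a+b}\,\mathbb E[u^k\xi^b]\,T_{k,a,b}.\tag{B.1}$$
For $k\le3$, a term with $ab>0$ has $a=b=1$ and $k\in\{2,3\}$, so its coefficient is zero. Terms with $ab>0$ thus have coefficients $O(\lambda^4)$. All other terms with $k\ge1$ have coefficients $O(\lambda)$.

*Step 2: imitation by null cells.* Let $\ell$ be the largest integer with $\ell^M2^{\ell s}\le\lambda^{-3}$. Apply Lemma C.6 to every term of (B.1) with $1\le k\le M$ and add the results. This gives a signed measure $\Lambda$ on $\mathcal N$ with
$$\|\Lambda\|\le C(\lambda+\lambda^4\ell^M2^{\ell s})\le C\lambda.$$
The differences $E_k=\int g^{\otimes k}d(\Gamma-\Lambda)$ satisfy
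$$\int E_k^2\,d\mu^k\le C\lambda^8\ell^{3M}2^{-\ell q}\le\lambda^{8+3q/s}\log^CJ,\qquad1\le k\le M.\tag{B.2}$$

*Step 3: the priors.* Let $\Lambda=\Lambda_+-\Lambda_-$ be the Jordan decomposition, and let $\Lambda_0$ put mass $\lambda$ on the cell $g\equiv1$. Define
$$d\Pi_0=\tfrac14e^{\eta\|g\|}\,d(\Lambda_++\Lambda_0),\qquad d\Pi_1=\tfrac14e^{\eta\|g\|}\,d(\Gamma+\Lambda_-+\Lambda_0).$$
Each has mass less than one for large $n$. Put the remaining mass on $g=0$.

Under both priors $\mathbb E\|g\|\le C\lambda$. By Markov's inequality, $\eta\sum_j\|g_j\|=o_p(nJ^{-\nu/q})$, so $P$ belongs to the model with probability tending to one. Under $\Pi_0$ we have $Y\perp Z|X$. Under $\Pi_1$, only the cells drawn from the $\Gamma$ component contribute to $\Psi$, and the law of large numbers gives
$$\Psi=-\{1+o_p(1)\}\,c_0^2\cdot\frac14\cdot\frac6{29}\cdot\frac{J\eta\lambda}{2n}.$$
Hence $\Delta\ge cJ^{-\nu/q-2\delta}$ with probability tending to one.

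*Step 4: the distance between the mixtures.* Consider one cube. For $1\le k\le M$, formula (A.2) shows that both densities are at least $\lambda\eta^k/(4\,k!)$ and that they differ by $\eta^kE_k/(4\,k!)$. More than $M$ points occur with probability at most $C\eta^{M+1}$. The two probabilities of an empty cube are at least $1/2$, and they differ by at most $\sum_{k\le M}\int|E_k|\,d\mu^k+C\eta^{M+1}$.

By (B.2), the squared Hellinger distance in one cube is at most
$$\lambda^{7+3q/s}\log^CJ+C\eta^{M+1}.$$
Since $(1-\kappa_*)(7+3q/s)=1$, this is $o(1/J)$. The squared Hellinger distance is subadditive over independent cubes, so the total variation distance between the two mixtures tends to zero. Therefore $\rho_n^T\ge c\,n^{-(\nu+2\delta q)/(\nu+\kappa_*q)}$. ∎

**Proof of Theorem 3.2.** (ii) Take $\kappa=1/2$ and $G=A$. Lemma C.3 and (A.1) give $\sup_w|\hat R_n-R|=O_p(r_n)$. An estimator with error $\rho$ yields a test at separation $3\rho$. The lower bounds of Lemma C.5 therefore apply to both problems.

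(i) Take $\kappa=1$. By Lemma C.2(c), $f\le3\tau$ on $A\setminus G$ with probability tending to one. On that event,
$$\int_{A\setminus G}f\le C\tau B^q\le Cn^{(q+1)\delta}B^{-\nu}.$$
Lemma C.3 and (A.1) again give an error of $O_p(r_n)$.

For the lower bound, fix $M>1/\delta$, and put $J=\lceil n^{q/(\nu+q)}\rceil$ and $\eta=J^{-\delta}$. Use the cells $g=u+c_0(y+z)$ with $u\in[1,2]$. Such a cell has mass $u$ and conditional covariance $-c_0^2/u^2$. Thus $P$ belongs to the model for large $n$, and
$$\Psi=-\{1+o(1)\}\,\frac{c_0^2\eta}{2n}\sum_j\frac1{u_j}.$$

Let the two priors put mass $2^{-M}\binom{M+1}{i}$ at $u=1+i/(M+1)$, for even and odd $i$ respectively. Their difference is a multiple of a finite difference of order $M+1$. Their first $M$ moments therefore agree. Their means of $1/u$ differ, because the derivative of $1/u$ of that order has constant sign.

For $k\le M$, expand $e^{-\eta u}$ to order $M-k$ in (A.2). This shows that the total variation distance in one cube is $O(\eta^{M+1})=o(1/J)$. By the law of large numbers, the values of $\Psi$ under the two priors are separated by $cJ\eta/n$ with probability tending to one. Hence $\rho_n^E\ge c\,n^{-(\nu+\delta q)/(\nu+q)}$. Lemma C.5 supplies the other terms. ∎

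**Proof of Theorem 4.1.** (i) Condition on $X_1,\dots,X_n$, which determine all blocks. The leverages in a block sum to at most $d_s$, so at most a quarter of the block stays active. Round $r=0,1,\dots$ therefore has at most $n4^{-r}$ observations, and there are $O(\log n)$ rounds.

A retired observation has $\hat\epsilon_i=\sum_jA_{ij}Y_j$, with the sum over its block. Here $A_{ii}=1$, $|A_{ij}|\le2$, and the weights annihilate polynomials of degree at most $s_0$.

*Noise.* The conditional mean of $1_w(W_i)\sum_jA_{ij}\epsilon_j$ is $c_w(X_i)$. Within a round, the blocks are conditionally independent. By Lemma C.1, the centred terms contribute at most $Cn^{-1}\sum_r(n4^{-r})^{1/2}\le Cn^{-1/2}$. The same lemma gives $\mathbb E\sup_w|n^{-1}\sum_{i\le n}c_w(X_i)-R(w)|\le Cn^{-1/2}$.

*Bias.* If the covariates in a block coincide, then $\sum_jA_{ij}m(X_j)=0$. Otherwise, let the smallest dyadic cube containing the block have side $2^{-l}$. Taylor's theorem gives $|\sum_jA_{ij}m(X_j)|\le C2^{-ls}$. In the ordering, the block straddles one of the $2^q-1$ boundaries between the children of that cube. Each boundary is straddled by at most one block per round.

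Let $O_l$ count the occupied dyadic cubes of side $2^{-l}$. At most $CO_0$ observations are discarded per round. The bias and the discarded terms $c_w(X_i)$ together contribute at most
$$Cn^{-1}\log n\sum_{l\ge0}2^{-ls}O_l.$$
We always have $O_l\le n$, and $\mathbb EO_l\le Ct^q2^{lq}+Lnt^{-\nu}$ for every $t\ge1$. Optimizing over $t$ gives $\mathbb EO_l\le Cn\min(1,2^{lq}/n)^{\nu/(\nu+q)}$. Summing over $l$ proves (i).

(ii) Repeat the lower bound of Theorem 3.1 with $\kappa_*$ replaced by $1$ and Lemma C.6 replaced by Lemma C.7. Then $\|\Lambda\|\le C\lambda$ and $E_k=0$ for $1\le k\le M$. The total variation distance in one cube is $O(\eta^{M+1})=o(1/J)$, and Step 3 is unchanged. ∎

**Proof of Theorem 5.1.** In every testing lower bound, the null laws satisfy $Y\perp Z|X$. For $Y\in\{\pm1\}$ and $-1\le y<1$, we have $F_{Y|X}(y|x)=\{1-m(x)\}/2$ and $R(y,w)=-R(w)/2$. All lower bounds therefore carry over.

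For the upper bounds, the bias estimates hold for each $y$ with the same constants. As functions of $(y,w)$, the products $1_w(W_i)\{1_y(Y_i)-1_y(Y_j)\}$ and $1_w(W_i)\epsilon_j(y)$ are distribution functions of signed measures of total variation at most two. So are their conditional means. Every application of Lemma C.1 is thus valid in dimension $p+q+1$. In Lemma C.4, the exponent $p+q$ in the count of patterns becomes $p+q+1$. ∎

## Appendix C. Lemmas and proofs

**Lemma C.1.** *Let $\zeta_i$ be independent random signed measures on $\mathbb R^d$ with distribution functions $F_i$. Then*
$$\mathbb E\sup_w\Big|\sum_iF_i(w)-\mathbb E\sum_iF_i(w)\Big|\le C_d\Big(\mathbb E\sum_i\|\zeta_i\|^2\Big)^{1/2}.$$
*The same holds for a Poisson number of i.i.d. terms.*

**Proof.** By symmetrization, it suffices to bound the sum with independent random signs. In the Poisson case, the difference of two independent copies is such a sum, with twice the intensity.

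Condition on the measures. Let $\bar\zeta=\sum_i\|\zeta_i\|\,|\zeta_i|$, with total mass $V^2=\sum_i\|\zeta_i\|^2$ and marginal distribution functions $\bar F_1,\dots,\bar F_d$. Then
$$\sum_i\{F_i(w)-F_i(w')\}^2\le\sum_{j\le d}|\bar F_j(w_j)-\bar F_j(w'_j)|.$$
For $t\in(0,1]$, divide $[0,V^2]$ into $\lceil d/t^2\rceil$ equal parts. This divides the indices $w$ into at most $(2d/t^2)^d$ sets of diameter at most $tV$. Dudley's entropy bound gives $C_dV$, and Jensen's inequality completes the proof. ∎

**Lemma C.2.** *Under Assumptions 3.1–3.3, the following hold for large $n$.*

*(a) Derivatives of order $j$ of $f$ and of $1/\bar f$ are bounded by $C_j\bar f\log^{2j}n$ and $C_j\bar f^{-1}\log^{2j}n$ respectively. Moreover, $\bar f(x')\le2\bar f(x)$ whenever $|x-x'|\le2h$.*

*(b) $|K_h*f-f|\le\bar f/n$, and for $t\le h$,*
$$\big|\mathbb E[\hat r_i(t)|Y_i,W_i]-f(X_i)\epsilon_i\big|\le(1+|\epsilon_i|)\,\bar f(X_i)\,t^s\log^Cn.$$

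*(c) With probability tending to one, $|\hat f_l-f|\le n^{-\delta/3}(f+\tau)$ on $A$ for each $l$. In that case $f\ge\tau$ on $G$, $f\le3\tau$ on $A\setminus G$, and $|\hat\omega|\le C/\bar f$.*

**Proof.** (a) If $f\ge n^{-4}$, then $1+|\log f|\le C\log n$. Otherwise $f(1+|\log f|)^{2j}\le C_jf^{3/4}\le C_jn^{-3}$. This proves the first bound, and the chain rule gives the second. The last claim follows from $\|\nabla\log\bar f\|\le C\log^2n$.

(b) Taylor's theorem and (a) give $|K_t*f-f|\le t^D\bar f\log^Cn$. With $x=X_i$, the conditional mean equals
$$\epsilon_i(K_t*f)(x)-\int K_t(x-x')\{m(x')-m(x)\}f(x')\,dx'.$$
On the cube of radius $h$ about $x$, the function $\{m-m(x)\}f$ has Hölder norm of order $s$ at most $\bar f(x)\log^Cn$. It vanishes at $x$, so the integral is at most $t^s\bar f(x)\log^Cn$.

(c) The Poisson sum $\hat f_l(x)$ has summands bounded by $C\tau n^{-\delta}$ and variance at most $C(f(x)+\tau)\tau n^{-\delta}$. By Bernstein's inequality, it deviates from its mean by more than $\frac13n^{-\delta/3}(f(x)+\tau)$ with probability at most $2\exp(-cn^{\delta/3})$. Take a union bound over a grid in $A$ of mesh $n^{-3}h^{q+1}$, which has polynomially many points. When $\mathcal D_l$ has at most $2n$ points, $\hat f_l$ and $f$ are Lipschitz with constant $Ch^{-q-1}$. Together with (b), this gives the uniform bound. The remaining claims follow from the definitions of $G$ and $\hat\omega$. ∎

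**Lemma C.3.** *Under Assumptions 3.1–3.3, whether $f$ is known or not,*
$$\sup_w\Big|\hat R_n(w)-\int_Gfc_w\Big|=O_p\big(n^{-1/2}+n^{q\delta-\gamma(1/2)}\big).$$

**Proof.** Put $e_k=2^{-k\nu}(2^{kq/2}/N_k)^{2s/(2s+q)}$. By the choice of $a_k$,
$$2^{-k\nu}a_k^s\le e_k,\qquad n^{-1}2^{kq/2}a_k^{-q/2}=h^{-q/2}e_k.$$
The sequence $e_k$ is geometric in $k$. Evaluating it at $2^k=1$ and at $2^k=n^{1/(\nu+q/2)}\ge B$ gives $e_k\le n^{-\gamma(1/2)}$. There are $O(\log n)$ shells.

Condition on $\hat\omega$, and suppose that $|\hat\omega|\le C/\bar f$. Note that $\mathbb E[(Y_i-Y_j)^2|X_i,X_j]\le C$ when $|X_i-X_j|\le1$. Hence
$$\mathbb E[\hat r_i(t)^2|X_i]\le C\{\bar f^2(X_i)+\bar f(X_i)/(nt^q)\},$$
even with absolute values inside the sum that defines $\hat r_i$.

First average over $\mathcal I$. By Lemma C.1, the expected uniform error in doing so is at most
$$Cn^{-1/2}+Cn^{-1}\Big(\sum_k2^{kq}a_k^{-q}\Big)^{1/2}.$$

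The average is a Poisson sum over $\mathcal J$. Its $j$th term is the distribution function of a signed measure of total variation at most
$$\frac Cn(1+|\epsilon_j|)\sum_k\int_{A_k}|K_{a_k}(x-X_j)|\,dx\le\frac Cn(1+|\epsilon_j|),$$
because at most two shells contribute. By Lemma C.1, averaging over $\mathcal J$ costs $Cn^{-1/2}$.

By Lemma C.2(b), the resulting mean is within $\sum_ke_k\log^Cn$ of $\int\hat\omega f^2c_w$. All these errors are of the claimed order.

It remains to bound $\int_G(\hat\omega f-1)fc_w$. If $f$ is known, this is $O(1/n)$ by (A.1). Otherwise put $P_k=\prod_{l=1}^k(1-\hat f_l/\hat f_0)$. On $G$,
$$\hat\omega f-1=\sum_{k=0}^{D-1}P_k\,\frac{f-\hat f_{k+1}}{\hat f_0}-P_D\Big(1-\frac f{\hat f_0}\Big).$$
On the event of Lemma C.2(c), the last term is $O(n^{-D\delta/3})=O(1/n)$.

For the $k$th term of the sum, condition on subsamples $\mathcal D_0,\dots,\mathcal D_k$ that satisfy Lemma C.2(c). Then $P_kf/\hat f_0$ is bounded on $G$. Thus $\int_G(P_kf/\hat f_0)\hat f_{k+1}c_w$ is a Poisson sum of distribution functions, each of total variation $O(1/n)$. Its fluctuation is $O_p(n^{-1/2})$ by Lemma C.1, and its bias is $O(1/n)$ by Lemma C.2(b). ∎

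**Lemma C.4.** *Let Assumptions 3.1–3.3 hold, with $\kappa=\kappa_*$ and $\nu\le2q$. There is an event of probability tending to one on which the following hold.*

*(a) Under $H_0$, the second condition in (2.1) fails.*

*(b) Under any law, if that condition fails, then $\sup_w|\int_{A\setminus G}fc_w|\le Cn^{(q+1)\delta}B^{-\nu}$.*

**Proof.** Condition on a subsample $\mathcal D_0$ that satisfies Lemma C.2(c). Sums over $Q$ below range over the cubes of $A_k$ that meet $A\setminus G$. Put
$$\lambda_Q=nh^q\bar f(x_Q),\qquad\beta_Q(w)=n^2h^q\int_{Q\setminus G}f^2c_w\phi_Q.$$
Lemma C.2 and (A.1) give
$$\lambda_Q\le Cn^\delta,\qquad\sum_Q\lambda_Q^4\le Cn^{3\delta}N_k,\qquad\|\beta_Q(w)\|\le C\lambda_Q^2.\tag{C.1}$$

*Mean.* We have $\mathbb ES_k=\sum_Q\|\mathbb EU_Q\|^2$. By Lemma C.2(b), uniformly in $w$,
$$\sum_Q\|\mathbb EU_Q-\beta_Q\|^2\le b_k^{2s}\log^Cn\sum_Q\lambda_Q^4\le n^{3\delta}N_k^\theta.\tag{C.2}$$

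*Fluctuation.* Let $\bar U_Q$ be the sum of the norms of the terms in the double sum $U_Q$, with the factor $1_w$ omitted. Two pairs $(i,j)$ can share no index, one index, or both. These three cases give
$$\mathbb E\bar U_Q^2\le C\{\lambda_Q^4+\lambda_Q^3+\lambda_Q^2(h/b_k)^q\}\le Cn^{2\delta}\lambda_Q^2(h/b_k)^q.$$

Colour the cubes periodically with $3^q$ colours. Terms $U_Q^\top U'_Q$ of one colour depend on disjoint regions, so they are independent. Given the data, the vector of these terms takes at most $(1+\#\text{observations})^{p+q}$ values as $w$ varies. Symmetrization, the maximal inequality for finitely many sub-Gaussian variables, and the Cauchy–Schwarz inequality give
$$\mathbb E\sup_w|S_k-\mathbb ES_k|\le C\sqrt{\log n}\,\Big\{\sum_Q(\mathbb E\bar U_Q^2)^2\Big\}^{1/2}\le Cn^{7\delta/2}N_k^\theta\sqrt{\log n}.$$

By Markov's inequality, with probability tending to one, $\sup_w|S_k-\mathbb ES_k|\le\frac12n^{4\delta}N_k^\theta$ for all $k$. Under $H_0$ we have $\beta_Q=0$, so (C.2) gives (a). Under any law, failure of the second condition in (2.1) gives
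$$\sup_w\sum_Q\|\beta_Q(w)\|^2\le Cn^{4\delta}N_k^\theta.\tag{C.3}$$

*Removing the density weight.* By Lemma C.2(a) and Taylor's theorem, there is a vector $v_Q$ with $\|v_Q\|\le C/\bar f(x_Q)$ and $|1/\bar f-v_Q^\top\phi_Q|\le C/(n\bar f)$ on $Q$. Also $|f-f^2/\bar f|\le n^{-3}$. Therefore
$$n\Big|\int_{Q\setminus G}fc_w\Big|\le C\frac{\|\beta_Q(w)\|}{\lambda_Q}+C\int_Q(f+n^{-2}).$$
By (C.1), the first term is at most $C\|\beta_Q(w)\|^{1/2}$. The second terms have a bounded sum over all shells. There are at most $C2^{kq}h^{-q}$ cubes in $A_k$, so Hölder's inequality and (C.3) give
$$n\sup_w\Big|\int_{A\setminus G}fc_w\Big|\le C+Cn^{(q+1)\delta}\sum_k2^{3kq/4}N_k^{\theta/4}.$$
The summands increase geometrically, because $\theta\nu<3q$. Finally, $nB^{-\nu}=B^{\kappa_*q}$ and $3+\theta\kappa_*=4\kappa_*$, so the sum is at most $CnB^{-\nu}$. ∎

The next lemma adapts the argument of Robins et al. (2009).

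**Lemma C.5.** *Under Assumptions 3.1–3.3, even if $f$ is known, $\rho_n^T\ge c(n^{-1/2}+n^{-\gamma(1/2)})$.*

**Proof.** For the first term, compare $\mu$ with $(1+cn^{-1/2}yz)\mu$ for a small $c$.

For the second, take $J$ disjoint cubes $Q$. Let each have an expected number of points of order $\lambda\le C$, a bump $0\le\psi_Q\le1$ whose mean given $X\in Q$ is bounded below, and an independent fair sign $\sigma$. For $0<a\le1/4$, compare the conditional probabilities
$$\tfrac14\big\{1+a\sigma\psi_Q(x)y\pm\tfrac14\sigma z+\tfrac14a\psi_Q(x)yz\big\},\qquad x\in Q.$$
Outside these cubes, $Y$ and $Z$ are independent fair signs. The plus sign gives conditional independence. The minus sign gives conditional covariance $a\psi_Q/2$, so that $\Delta\ge caJ\lambda/n$.

Average over $\sigma$ the product of the expressions in braces at $k$ points. Both averages are at least $(7/16)^k$. They agree when $k\le1$. They also agree when $a=0$, so they differ by at most $C^ka$. The chi-squared distance in one cube is thus at most $\sum_{k\ge2}(C\lambda)^ka^2/k!\le Ca^2\lambda^2$. It suffices to make $Ja^2\lambda^2$ a small constant.

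If $s\le q/2$, take $f=\varphi$, divide $[-1/2,1/2]^q$ into cubes of side $t\asymp n^{-2/(2s+q)}$, and use rescaled bumps with $a=ct^s$. Then $\lambda\asymp nt^q\le C$, and the separation is of order $n^{-2s/(2s+q)}$. If $s>q/2$, this term is smaller than $n^{-1/2}$.

For the tail term, use the cubes of Appendix A with cells of mass one, $J=\lceil n^{q/(\nu+q/2)}\rceil$, $\lambda=\eta=cJ^{-1/2}$, $\psi_Q=1$ on $Q$, and $a=c_0$. The separation is of order $n^{-\nu/(\nu+q/2)}$. ∎

The next lemma is the main step in the lower bound. Its truncated tensor sum is of the type introduced by Smolyak (1963).

**Lemma C.6.** *Fix $M$. Let $1\le k\le M$ and $a+b\le k$, and let $\ell\ge1$ be an integer. There is a signed measure $\Lambda$ on $\mathcal N$ such that*
$$\int g^{\otimes j}\,d\Lambda=1(j=k)\,(T_{k,a,b}+E),\qquad1\le j\le M.$$
*If $ab=0$, then $E=0$ and $\|\Lambda\|\le C$. Otherwise $\|\Lambda\|\le C\ell^M2^{\ell s}$ and $\int E^2d\mu^k\le C\ell^{3M}2^{-\ell q}$.*

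**Proof.** *Extracting a coefficient.* Let $\|\alpha_r\|_{C^s}\le1$ for $r\le a$, and $|\beta_r|\le1$ for $r\le b$. For $u,v_r,v'_r\in[0,1]$, the cell
$$g=u\Big(1+\frac{c_0y}M\sum_rv_r\alpha_r(x)\Big)\Big(1+\frac zM\sum_rv'_r\beta_r(x)\Big)$$
belongs to $\mathcal N$. For $j\le M$, the tensor $g^{\otimes j}$ is a polynomial of degree at most $M$ in each parameter. By Lagrange interpolation, its coefficient of $u^k\prod v_r\prod v'_r$ is a linear combination of its values on a fixed finite grid. The combination does not depend on $j$.

This coefficient vanishes unless $j=k$. For $j=k$ it is a fixed positive multiple of
$$\sum_{i_1,\dots,i_a\text{ distinct}}\ \sum_{j_1,\dots,j_b\text{ distinct}}\ \prod_{r\le a}y_{i_r}\alpha_r(x_{i_r})\prod_{r\le b}z_{j_r}\beta_r(x_{j_r}).$$

Now let $H(x_1,\dots,x_a;x'_1,\dots,x'_b)$ be symmetric within each group of arguments. Suppose that it is an integral of products $\prod\alpha_r(x_r)\prod\beta_r(x'_r)$ against a signed measure of total variation $V$. By linearity there is a $\Lambda$ with $\|\Lambda\|\le CV$ and
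$$\int g^{\otimes j}d\Lambda=1(j=k)\sum_{|S|=a,\ |T|=b}y_Sz_TH(x_S;x_T).\tag{C.4}$$
Here $S$ and $T$ may overlap. If $ab=0$, take $H=1$.

*Excluding overlaps.* Let $ab>0$. Fix a smooth even function $\psi$ with values in $[0,1]$, supported in $(-1,1)^q$, with $\psi(0)=1$. For $x'=(x'_1,\dots,x'_b)$, put $\chi_{-1}=0$ and
$$\chi_l(x;x')=\prod_{j\le b}\{1-\psi(2^l(x-x'_j))\},\qquad l\ge0.$$
Define
$$H=\sum_{\substack{l_1,\dots,l_a\ge0\\ l_1+\dots+l_a\le\ell}}\ \prod_{r\le a}(\chi_{l_r}-\chi_{l_r-1})(x_r;x').$$

Write $\psi(t)=\int\hat\psi(\zeta)\cos(\zeta^\top t)\,d\zeta$ and expand $\chi_l$ with the addition formula. This expresses $\chi_l$ as an integral of a function of $x$ times functions of the individual $x'_j$ bounded by one. The function of $x$ is a product of at most $b$ sines and cosines with frequencies $2^l\zeta_j$. Its $C^s$ norm is at most $C(1+2^l\sum_j|\zeta_j|)^s$.

Since $\hat\psi$ decays rapidly, normalizing these functions gives a representation of $\chi_l$ with total variation at most $C2^{ls}$. Multiplying over $r$ and summing gives $V\le C\ell^M2^{\ell s}$.

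*The error.* If $S\cap T\ne\emptyset$, then $\chi_l(x_i;x_T)=0$ for some $i\in S$ and all $l$. Hence $H(x_S;x_T)=0$ exactly.

Suppose that $S\cap T=\emptyset$. For $i\in S$, let $d_i$ be the least $l\ge0$ with $2^{-l}\le\min_{j\in T}|x_i-x_j|$. Then $\chi_l(x_i;x_T)=1$ for all $l\ge d_i$. If $\sum_{i\in S}d_i\le\ell$, the truncation omits no nonzero term, and the sum telescopes to $H=1$.

Given $x_T$, the $d_i$ are independent, with $\mathbb P(d_i\ge l)\le C2^{-lq}$. A union bound over the ways of writing $\ell$ as a sum of $a$ nonnegative integers gives $\mathbb P(\sum_id_i>\ell)\le C\ell^M2^{-\ell q}$. Finally, $|H|\le(\ell+1)^M$. Substituting in (C.4) gives the bound on $E$. ∎

**Lemma C.7.** *Let $s<q$, $1\le k\le M$ and $a+b\le k$. There is a finite signed measure $\Lambda$ on null cells, with arbitrary $X$-marginals, such that $\int g^{\otimes j}d\Lambda=1(j=k)\,T_{k,a,b}\,\mu^k$ for $1\le j\le M$.*

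**Proof.** Fix disjoint sets $S,T\subset\{1,\dots,k\}$ of sizes $a$ and $b$, and distinct points $x_1,\dots,x_k$. For $i\in S$, put $t_i=\min\{1,\min_{j\notin S}|x_i-x_j|\}$. With $\psi$ as in Lemma C.6, the function $\alpha_i=c\,t_i^s\psi((\cdot-x_i)/t_i)$ has $C^s$ norm at most one for a small $c$. It vanishes at every $x_j$ with $j\notin S$.

For parameters in $[0,1]$, consider the null cell with $X$-marginal $M^{-1}\sum_{i\le k}u_i\delta_{x_i}$ and
$$m=\frac{c_0}M\sum_{i\in S}v_i\alpha_i,\qquad\pi=v'\,1_{\{x_j:\,j\in T\}}.$$
As in Lemma C.6, extract the coefficient of $(v')^b\prod_{i\le k}u_i\prod_{i\in S}v_i$ from $g^{\otimes j}$. It vanishes unless $j=k$.

For $j=k$, it is a fixed multiple of the symmetrization of the measure with density $y_Sz_T$ in the signs and a point mass at $(x_1,\dots,x_k)$, multiplied by the permanent of the matrix $(\alpha_i(x_{i'}))_{i,i'\in S}$. The entries are nonnegative, so the permanent is at least $c\prod_{i\in S}t_i^s$.

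Divide by the permanent and integrate over $x_1,\dots,x_k$ drawn independently from $\varphi$. The result is a positive multiple of $T_{k,a,b}\,\mu^k$. The total variation used is at most $C\,\mathbb E\prod_{i\in S}t_i^{-s}$. Given the points outside $S$, the $t_i$ are independent and satisfy $\mathbb P(t_i<t)\le Ct^q$. This expectation is therefore finite for $s<q$. ∎
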